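\documentclass{amsart}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{conj}{Conjecture}

\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\Z{{\mathbb Z}}
\newcommand\Ex{{\mathbb E}}
\newcommand\Xn{{\mathcal X}_n}
\newcommand\Dn{{\mathcal D}_n}
\newcommand\cT{{\mathcal T}}
\newcommand\sB{{\mathsf B}}
\newcommand\sC{{\mathsf C}}
\newcommand\vep{\varepsilon}
\newcommand\dett{\det\nolimits_2}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Spectra of directed random geometric graphs]{The spectrum of a directed
random geometric graph need not follow the grid}
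\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Place $n$ uniform points in $[0,1]^d$, $d\ge2$, and let a random walk jump from
$x$ to a uniformly chosen point in the cube of side $2r$ centred at $x+vre_1$.
Take $r$ to be a small negative power of $n$. The transition matrix is then very
close, in Hilbert--Schmidt norm, to that of the same walk on the grid. We show
that for every fixed $0<v<1/3$ the two spectra are nevertheless as far apart in
quadratic Wasserstein distance, up to a constant, as those of any two $n$-point
sets can be. We also find the limiting law of the eigenvalues of order one of
the random graph.
\end{abstract}
\maketitle

\section{Introduction}
Fix $d\ge2$ and $0\le v<1/3$, and let $K=ve_1+[-1,1]^d$. For an $n$-point set
$S\subset[0,1]^d$ and $0<r\le1$, draw an edge from $x\in S$ to every point of
$\mathcal N(x)=S\cap(x+rK)$, including $x$ itself. When $v=0$ this is the
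geometric graph of the maximum norm, and when $v>0$ it is directed. The simple
random walk has transition matrix
\[
P(S)_{xy}=\frac{[y\in\mathcal N(x)]}{|\mathcal N(x)|},
\]
with eigenvalues $\lambda_i(S)\in\C$. Let $\Xn$ consist of $n$ independent
uniform points, and let $\Dn$ be the grid of spacing $n^{-1/d}$, where $n$ runs
through the $d$th powers. Put $a(n)=n(2r)^d$. We compare spectra by the
\textbf{quadratic Wasserstein distance}
\[
W(S,S')^2:=\min_{\sigma\text{ a permutation}}\frac1n\sum_{i=1}^n
\left|\lambda_i(S)-\lambda_{\sigma(i)}(S')\right|^2,
\]
and matrices by $\|A\|_{\rm HS}^2=n^{-1}\sum|A_{ij}|^2$.

Working with Euclidean balls, \citet{Rai} used a bottleneck matching to show
that $\|P(\Xn)-P(\Dn)\|_{\rm HS}=o(a(n)^{-1/2})$. He passed from this, with no
appeal to reversibility, to a bound of order $a(n)^{-1/4}$ on the Wasserstein
distance between the spectral measures. He then asked for a theorem of
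Wielandt--Hoffman type, which would bound $W(\Xn,\Dn)$. One such bound needs
neither randomness nor a matching.

\begin{prop}\label{prop:all}
Every $S$ satisfies $\sum_i|\lambda_i(S)|^2\le C_dr^{-d}$. Hence
$W(S,S')\le C_d\,a(n)^{-1/2}$ for any two $n$-point sets.
\end{prop}

The same holds for Euclidean balls. This already gives the conjecture of
\citet{Rai} whenever $a(n)\to\infty$, because almost all eigenvalues of both
matrices are near zero. The grid tells us something about the eigenvalues of
order one, of which there are $O(r^{-d})$, only if the order $a(n)^{-1/2}$ can
be beaten. Our main result is that an arbitrarily small fixed drift makes this
impossible. We assume
\begin{equation}\label{eq:r}
r(n)\ge n^{-\gamma},\qquad r(n)\log^An\to0\quad\text{for every }A,
\end{equation}
where $\gamma>0$ is a small constant depending only on $d$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:r}. With probability tending to one, the points can be labelled
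so that
\[
\|P(\Xn)-P(\Dn)\|_{\rm HS}\le n^{-1/(5d)}a(n)^{-1/2},
\]
and moreover:
\begin{enumerate}
\item if $v=0$, then $W(\Xn,\Dn)\le n^{-1/(5d)}a(n)^{-1/2}$;
\item if $0<v<1/3$, then $W(\Xn,\Dn)\ge c\,a(n)^{-1/2}$, where $c=c(d,v)>0$.
\end{enumerate}
\end{thm}

So for $v>0$ the order in Proposition \ref{prop:all} is exact, and the
Wielandt--Hoffman inequality fails for this pair of matrices by a power of $n$.
The lower bound comes from a limit law. For $w\in\C$ and $\mu\in\R^d$ define
\begin{gather*}
\phi(\zeta)=2^{-d}\int_Ke^{\zeta\cdot x}dx
=e^{v\zeta_1}\prod_{l=1}^d\frac{\sinh\zeta_l}{\zeta_l},\\
R(w,\mu)=\frac1{(2\pi)^d}\int_{\R^d}
\Bigl(\log|1-w\phi(\mu+i\xi)|+\re\bigl(w\phi(\mu+i\xi)\bigr)\Bigr)d\xi,
\end{gather*}
and let $U(w)=\min_{t\in\R}R(w,te_1)$.

\begin{thm}\label{thm:law}
Assume \eqref{eq:r} and $0<v<1/3$. For every smooth $f$ with compact support in
$\C\setminus\{0\}$, we have, in probability,
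\[
r^d\sum_{i=1}^nf(\lambda_i(\Xn))\longrightarrow
\frac1{2\pi}\int_\C U(w)\,\Delta_w\bigl[f(1/w)\bigr]\,d^2w.
\]
\end{thm}

\subsection{Related work}
The comparison with the grid was extended to other ranges of $r$ by
\citet{HCA}. \citet{AABR} describe the spectrum for fixed $r$, and \citet{HNO}
prove central limit theorems for linear eigenvalue statistics. These papers
concern undirected graphs.

It is well known that small perturbations can move the spectrum of a non-normal
matrix. For Toeplitz matrices with noise added to all entries, limit laws were
proved by \citet{BPZ} and \citet{SV}. We borrow the use of bordered operators
from the latter. Our situation differs in that no noise is added. The matrix is
stochastic, has finite range in space and takes only finitely many values, and
its entries are strongly dependent.

The function $R$ is a continuum Ronkin function. \citet{WSW} proposed, on
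physical and numerical grounds, that the minimum of the Ronkin function gives
the spectrum of a non-Hermitian lattice model with generic shape or weak local
disorder. They and \citet{XXH} observe that a clean square can behave
differently, and our upper bound for the grid is in the spirit of the iterated
minimisation of \citet{XXH}. We know of no earlier result of this kind for
geometric graphs.

We also use the maximal volume idea of \citet{GT}, and the asymptotic form of
the conjecture of \citet{GL}, proved by \citet{OAI}. A proof of the latter is
included in the appendix.

\section{Proof of the main theorem}
\begin{proof}[Proof of Proposition \ref{prop:all}]
By Schur's inequality,
$\sum|\lambda_i|^2\le\sum_{x,y}P_{xy}^2=\sum_x|\mathcal N(x)|^{-1}$. Cut
$[0,1]^d$ into $O(r^{-d})$ cells of diameter at most $r/2$. Points of the same
cell are neighbours, so each cell contributes at most $1$ to the last sum.
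\end{proof}

From now on we dilate space by $L=1/r$ and write
\[
\Lambda=[0,L]^d,\qquad V=L^d,\qquad\rho=n/V,\qquad k(x,y)=[y-x\in K].
\]
Constants may depend on $d$, $v$ and $w$, but the exponent in a bound $V^C$
depends only on $d$. We take $\gamma$ small in terms of these exponents. The
unnormalised Hilbert--Schmidt norm is $\|\cdot\|_2$, and
$\dett(1-A)=\prod(1-\lambda_i)e^{\lambda_i}$ is the regularised determinant
\citep[Chapter 9]{Simon}. We study
\[
u(S;w)=V^{-1}\log|\dett(1-wP(S))|.
\]
For $|\lambda|\le1$ and $w$ in a fixed disc $\mathbb D$, the function
$\log|1-w\lambda|+\re(w\lambda)$ is at most $C|\lambda|^2$ and has
$L^2(\mathbb D)$ norm at most $C|\lambda|^2$. So by Proposition
\ref{prop:all},
\begin{equation}\label{eq:L2}
\sup_{\mathbb D}u(S;\cdot)\le C,\qquad\|u(S;\cdot)\|_{L^2(\mathbb D)}\le C.
\end{equation}

We shall show that $u(\Xn;w)\to U(w)$, while the grid stays strictly below $U$
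on an open set. The main work is the lower bound for $u(\Xn;w)$, in three steps.
First we add a few rows and columns to the limiting operator so that its
determinant becomes large. Next we produce the same effect by moving
$o(V/\log n)$ points. Finally we show that the determinant was large before the
points were moved.

\subsection{Truncated determinants}
Put $\vep_0=n^{-1/(2d)}$. Call a measurable map $\pi:\Lambda\to\Lambda$
\textbf{close} if $|\pi x-x|\le\vep_0$ outside a set of measure at most
$\vep_0$. Let $m$ be the image of Lebesgue measure under $\pi$, and set
$D_m(x)=m(x+K)$ and $D(x)=|\Lambda\cap(x+K)|$. On $\Lambda$ the function $D$ is
Lipschitz and bounded below, and $D_m=D+O(\vep_0)$. For real $\psi$ with bounded
gradient define the kernel
\[
P^\pi_\psi(x,y)=\frac{k(\pi x,\pi y)}{D_m(\pi x)}e^{\psi(\pi y)-\psi(\pi x)},
\qquad P_\psi=P_\psi^{\rm id}.
\]
If $m$ has finite support, $P^\pi_\psi$ has the same non-zero eigenvalues as the
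matrix $P_m=(k(x,y)m\{y\}/D_m(x))$. Off the exceptional set,
$k(\pi x,\pi y)=k(x,y)$ unless $y-x$ is within $2\vep_0$ of $\partial K$.
Together with Schur's test this gives
\begin{equation}\label{eq:close}
\|P^\pi_\psi\|\le C,\qquad\|P^\pi_\psi\|_2^2\le CV,\qquad
\|P^\pi_\psi-P_\psi\|_2^2\le CV\vep_0.
\end{equation}

Cut $\Lambda$ into $n$ equal cubes. Sending each cube to its grid point is a
close map. By \citet{LS} and \citet{SY}, with probability tending to one there
is a matching of $\Dn$ with $\Xn$ that moves no point by more than
$Ln^{-1/d}\log n$. Call this event $\mathcal M$. On $\mathcal M$, sending each
cube to the matched point of $\Xn$ is a close map with no exceptional set.

For a Hilbert--Schmidt operator $A$ and $0<\delta\le1/2$, put
\[
\Phi_\delta(A)=\tfrac12\tr g_\delta\bigl((1-A)^*(1-A)-1\bigr)+\tfrac12\|A\|_2^2,
\qquad g_\delta(h)=\log\max(1+h,\delta^2)-h.
\]
If $1-A$ is invertible, with singular values $s_i$, then
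\begin{equation}\label{eq:Phi}
\Phi_\delta(A)=\log|\dett(1-A)|+\sum_i\log^+(\delta/s_i).
\end{equation}
Define $R_\delta$ like $R$, with $|1-w\phi|$ replaced by
$\max(|1-w\phi|,\delta)$. The integrals converge because $\phi$ and its
derivatives are $O(\prod_l(1+|\xi_l|)^{-1})$ for bounded $\mu$. Also
$R_\delta$ is continuous and decreases to $R$ as $\delta\downarrow0$.

\begin{lem}\label{lem:szego}
Let $\pi$ be close, $1\le b\le L$, $|\nabla\psi|\le C$ and
$|\nabla^2\psi|\le C/b$. Then, uniformly for bounded $w$,
\[
\Phi_\delta(wP^\pi_\psi)=\int_\Lambda R_\delta(w,\nabla\psi(x))\,dx
+O(V\delta^{-2}b^{-1/4}).
\]
This holds in dimension one as well.
\end{lem}
\begin{proof}
We have $|g_\delta'(h)|\le\delta^{-2}|h|$. For operators $A,A'$ obeying the first
two bounds in \eqref{eq:close}, the Wielandt--Hoffman inequality for
self-adjoint operators therefore gives
\[
|\Phi_\delta(A)-\Phi_\delta(A')|\le C\delta^{-2}V^{1/2}\|A-A'\|_2.
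\]
Cut $\Lambda$ into cubes $Q$ of side $\ell\asymp\sqrt b$, and pick $x_Q\in Q$
and $\theta\in[0,2\pi]^d$. On $L^2(Q)$ consider the operator
\[
f\mapsto2^{-d}\int_Kf(\cdot+y)e^{\nabla\psi(x_Q)\cdot y}dy,
\]
where $f$ is extended by $f(x+\ell j)=e^{i\theta\cdot j}f(x)$, $j\in\Z^d$. It is
normal, with eigenvalues $\phi(\nabla\psi(x_Q)+i\xi)$ for
$\xi\in(\theta+2\pi\Z^d)/\ell$. The direct sum $A'$ of these operators satisfies
\[
\|A'-P^\pi_\psi\|_2^2\le CV\bigl(\ell^{-1}+\ell^2b^{-2}+\vep_0\bigr)
\le CVb^{-1/2}.
\]
The average of $\Phi_\delta(wA')$ over $\theta$ and the $x_Q$ is exactly the
stated integral.
\end{proof}

Taking $\psi$ linear and $b=L$, and then letting $\delta\downarrow0$, we get for
each $w$
\begin{equation}\label{eq:upper}
u(\Xn;w)\le U(w)+o(1)\qquad\text{on }\mathcal M.
\end{equation}

\subsection{The grid}
Let $\phi^1,R^1,U^1$ denote $\phi,R,U$ in dimension one, and put
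$\omega(\xi')=\prod_{l\ge2}(\sin\xi_l)/\xi_l$ for $\xi'\in\R^{d-1}$. Then
\begin{equation}\label{eq:slices}
R(w,te_1)=(2\pi)^{1-d}\int R^1(w\omega(\xi'),t)\,d\xi'.
\end{equation}
If $1-w\phi^1$ has no zero on the line $\re\zeta=t$, differentiation under the
integral shows that $\partial_tR^1(w,t)$ is the winding number of
$\xi\mapsto1-w\phi^1(t+i\xi)$ about $0$. By the argument principle,
$R^1(w,\cdot)$ is convex and piecewise linear, and its slope rises by one at the
real part of each zero. For $w\ne0$ these real parts are unbounded in both
directions, by Rouch\'e's theorem near the large solutions of
$2\zeta=\pm we^{(v\pm1)\zeta}$. So the slope tends to $\pm\infty$ as
$t\to\pm\infty$. By monotone convergence the same is true of
\eqref{eq:slices}. Hence the minima defining $U^1$ and $U$ are attained.

\begin{prop}\label{prop:grid}
Let $U^{\rm gr}(w)=(2\pi)^{1-d}\int U^1(w\omega(\xi'))\,d\xi'$. Then
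$\limsup u(\Dn;w)\le U^{\rm gr}(w)\le U(w)$ for all $w$. If $v>0$, then
$U^{\rm gr}<U$ on a non-empty open set.
\end{prop}
\begin{proof}
We have $P(\Dn)=P^1\otimes P'$, where $P^1$ is the walk in the first coordinate
and $P'$ is reversible. Writing $u^1(w)=L^{-1}\log|\dett(1-wP^1)|$,
\[
u(\Dn;w)=\int\frac{u^1(w\lambda)}{\lambda^2}\,\nu_n(d\lambda),\qquad
\nu_n=L^{1-d}\sum_{\lambda\in\operatorname{Spec}P'}\lambda^2\delta_\lambda.
\]
The measures $\nu_n$ live on $[-1,1]$. The approximation in the proof of Lemma
\ref{lem:szego} gives $L^{1-d}\tr P'^j\to(2\pi)^{1-d}\int\omega^j$ for $j\ge2$.
So $\nu_n$ converges weakly to the image of $(2\pi)^{1-d}\omega^2d\xi'$ under
$\omega$, which has no atom at $0$. The integrand is bounded above. If
$\lambda_n\to\lambda$, Lemma \ref{lem:szego} gives
$\limsup u^1(w\lambda_n)\le U^1(w\lambda)$. Skorokhod's coupling and Fatou's
lemma now give the first inequality. The second follows from \eqref{eq:slices}.

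Let $v>0$. The function $\kappa=\log\phi^1$ is strictly convex on $\R$ and has
its minimum at some $t_0\ne0$. Moreover
\[
\kappa'''(t_0)=2\cosh t_0/\sinh^3t_0-2/t_0^3\ne0,
\]
by Lazarevi\'c's inequality $(\sinh t/t)^3>\cosh t$. Put $w_0=1/\phi^1(t_0)$.
The only zero of $1-w_0\phi^1$ on the line $\re\zeta=t_0$ is a double zero at
$t_0$. Fix a thin vertical strip about this line. For complex $w$ near $w_0$ the
strip contains exactly two zeros, and the slopes of $R^1(w,\cdot)$ at its edges
do not depend on $w$. These slopes are $-1$ and $1$, because for real $w<w_0$
the slope at $t_0$ is $0$ and there is one real zero on each side. So the
minimisers of $R^1(w,\cdot)$ form the interval between the real parts of the two
zeros.

For $w=w_0e^{h^2}$ with $h$ small and real, the two zeros are conjugate, with
real part
\[
t_0+\frac{\kappa'''(t_0)}{3\kappa''(t_0)^2}h^2+O(h^3).
\]
Hence there are real $w_0<w'<w''$ near $w_0$ whose minimisers are unique and
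distinct. Now let $w$ be any complex number near $w''$. The set of minimisers of
$R^1(w\omega,\cdot)$ for $\omega$ near $1$ is disjoint from that for $\omega$
near $w'/w''$. Both ranges of $\omega$ occur on sets of $\xi'$ of positive
measure. No single $t$ minimises the integrand of \eqref{eq:slices} almost
everywhere, so $U^{\rm gr}(w)<U(w)$.
\end{proof}

\subsection{A large bordered determinant}
Until the proofs of the theorems, $0<v<1/3$. Fix a non-real $w$ with $|w|\ne1$
such that $1/w$ is not a critical value of $\phi$ and is not an eigenvalue of
$P_0$ for any $n$. By Sard's theorem this excludes only a null set. Choose
$\mu\in\R e_1$ with $R(w,\mu)=U(w)$.

\begin{lem}\label{lem:flat}
There is $c_0>0$ such that
$R_\delta(w,\mu+\eta)\le U(w)+C(|\eta|^{1+c_0}+\delta)$ for all $\eta\in\R^d$
with $|\eta|\le1$ and all $0\le\delta\le1/2$.
\end{lem}
\begin{proof}
Let $f_\eta(\xi)=1-w\phi(\mu+\eta+i\xi)$ and $f=f_0$. At a zero of $f$ the
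number $w\phi^1(\mu_1+i\xi_1)$ is real. It is not real at $\xi_1=0$, so $\xi_1$
lies in a discrete set. Given $\xi_1$, the point $\xi'$ lies on a level set of
$\omega$. Thus the zero set of $f$ contains no piece of a hypersurface.

At a zero $\nabla f\ne0$, so one of $\re f$ and $\im f$, say $h$, is part of a
system $(h,y)$ of local analytic coordinates. The other one, $h'$, does not
vanish identically on $\{h=0\}$, and $|f|\ge c(|h|+|h'(0,y)|)$. A small negative
power of a non-zero analytic function is locally integrable. Integrating first
in $h$, we see that $|f|^{-1-c_0}$ is locally integrable for some $0<c_0<1$.

Take a ball outside which $|1-f_\eta|\le1/2$ for all $|\eta|\le1$. The part of
$R_\delta$ from outside the ball is smooth in $\eta$ and independent of
$\delta$. Inside the ball put $z=(f_\eta-f)/f$, and use
\[
\log\max(|f_\eta|,\delta)\le\log|f|+|1+z|-1+\delta/|f|
\le\log|f|+\re z+2|z|^{1+c_0}+\delta/|f|.
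\]
Integration gives the claimed bound with an additional term $g\cdot\eta$, for a
fixed $g\in\R^d$. Minimality along $\R e_1$ forces $g_1=0$. Since
$R_\delta(w,\mu+\eta)$ is even in $(\eta_2,\dots,\eta_d)$, averaging over this
reflection removes the term.
\end{proof}

Call $z\to z'$ a \textbf{step} if $z,z'$ are interior points of $\Lambda$ and
$y=z'-z$ is of one of two types:
\begin{enumerate}
\item $y_1=1-v$, and $|y_l|<1$ for $l\ge2$;
\item $y_2=\pm1$, $\;-1-v<y_1<-1+v$, and $|y_l|<1$ for $l\ge3$.
\end{enumerate}
In both cases $z-z'$ lies on exactly one face of $K$, and
$z'-z\notin\partial K$. By Lemma \ref{lem:path}, any interior points $x,y$ are
joined by between $1$ and $C(1+|x-y|)$ steps.

Let $A(x,y)=wk(x,y)e^{\mu\cdot(y-x)}/D(x)$ and $T=1-A$. A \textbf{source} at an
interior point $y$ is the column $A(\cdot,y)$. A \textbf{sink} at $z'$ is a row
\[
we^{\mu\cdot(z-z')}A(z,\cdot)-A(z',\cdot),\qquad z\to z'\text{ a step}.
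\]
For a closed path $x=z_0\to\dots\to z_\ell=x$ of bounded length, with sinks
$\mathsf c_1,\dots,\mathsf c_\ell$, telescoping gives
\begin{equation}\label{eq:span}
\sum_{h=1}^\ell w^{\ell-h}e^{\mu\cdot(z_h-x)}\mathsf c_h=(w^\ell-1)A(x,\cdot).
\end{equation}
So every row of $A$ is a combination of boundedly many sinks, with bounded
coefficients.

Given $N\ge0$ sources, forming the columns of $\sB$, and $N$ sinks, forming the
rows of $\sC$, we consider
\[
\cT=\begin{pmatrix}T&\sB\\ \sC&0\end{pmatrix}
\quad\text{on }L^2(\Lambda)\oplus\C^N.
\]
On such a space put $\Det(1-M)=\dett(1-M)e^{-\tr M_{22}}$, where $M_{22}$ is the
finite diagonal block. For $M$ of finite rank this equals
$\det(1-M)e^{\tr M_{11}}$. By continuity, Cramer's rule and Schur's formula
apply to $\Det$ as long as the block $M_{11}$ is unchanged.

\begin{prop}\label{prop:border}
There is such a $\cT$, with sources at $y_1,\dots,y_N$ and sinks at
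$x_1,\dots,x_N$, for which:
\begin{enumerate}
\item $\|\cT^{-1}\|\le CV^{11}$, and the entries of the lower right block of
$\cT^{-1}$ have modulus at most $2V^{-10}$;
\item $\log|\Det\cT|\ge VU(w)-o(V)$;
\item $\sum_j(1+|x_j-y_j|)\le CVL^{-c}$ for some $c>0$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\delta_0=L^{-1/12}$, and let $N_0$ be the number of singular values of $T$
below $\delta_0$. By \eqref{eq:Phi} and Lemmas \ref{lem:szego} and
\ref{lem:flat},
\[
N_0\log2\le\Phi_{2\delta_0}(A)-\Phi_{\delta_0}(A)\le CV\delta_0.
\]
Among all $\cT$ with $N\le N_0+1$, choose one for which $V^{-10N}|\Det\cT|$ is
at least half its supremum. The supremum is positive because $T$ is invertible.
Write
\[
\cT^{-1}=\begin{pmatrix}E&E_+\\E_-&E_0\end{pmatrix}.
\]
Deleting a source and a sink multiplies $|\Det\cT|$ by the modulus of an entry
of $E_0$, so these entries are at most $2V^{-10}$. Now $TE_+=-\sB E_0$ and
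$\sC E_+=1$. On the $N$-dimensional range of $E_+$ we therefore have
$\|Tf\|\le CN^2V^{-10}\|f\|$. It follows that $N\le N_0$.

We may thus compare $\cT$ with the operators obtained by adding a pair, or by
exchanging one source or sink. For every source $\mathsf b$ and sink
$\mathsf c$ this gives
\[
|\mathsf cE\mathsf b|\le2V^{10},\qquad\|E_-\mathsf b\|_\infty\le2,\qquad
\|\mathsf cE_+\|_\infty\le2.
\]
With $M=1-\cT$ we have $\cT^{-1}=1+M+M\cT^{-1}M$. By \eqref{eq:span} and the
bounds just proved, the kernel of the last term is $O(V^{10})$. This proves (1).
Lemmas \ref{lem:det}(2) and \ref{lem:szego} then give
\begin{equation}\label{eq:low}
\log|\Det\cT|\ge\Phi_{\delta_0}(A)-CN_0\log V\ge VU(w)-CV\delta_0\log V,
\end{equation}
which proves (2).

Number the sinks so as to minimise $\sum|x_j-y_j|$. By Kantorovich duality this
sum equals $\sum(\chi_0(y_j)-\chi_0(x_j))$ for some $1$-Lipschitz $\chi_0$ on
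$\R^d$. Put $b=L^{1/24}$, $\delta_1=b^{-1/12}$ and $\eta=\delta_1^{1/2}$. Let
$\chi$ be $\eta\chi_0$ mollified at scale $b$. Conjugate $\cT$ by
$e^\chi\oplus1$, so that $T$ becomes $e^{-\chi}Te^\chi$. Then multiply the $j$th
added column by $e^{\chi(y_j)}$ and the $j$th added row by $e^{-\chi(x_j)}$, so
that they again have bounded norms. Lemmas \ref{lem:det}(2), \ref{lem:szego}
and \ref{lem:flat}, with $\delta=\delta_1$, give
\[
\log|\Det\cT|+\sum_j\bigl(\chi(y_j)-\chi(x_j)\bigr)
\le VU(w)+CV(\eta^{1+c_0}+\delta_1).
\]
Subtracting \eqref{eq:low} and dividing by $\eta$, we get
$\sum|x_j-y_j|\le CV(\eta^{c_0}+\eta)+CNb$. Since $Nb\le CVL^{-1/24}$, (3)
follows.
\end{proof}

\subsection{Moving a few points}
For each $j$ we form a \textbf{chain} $z_0\to z_1\to\dots\to z_\ell$ with
$\ell\ge2$. Its first step is that of the $j$th sink, and it continues from
$z_1=x_j$ to $z_\ell=y_j$. The total number $s$ of nodes is at most $CVL^{-c}$,
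so by \eqref{eq:r},
\begin{equation}\label{eq:s}
s\log n=o(V).
\end{equation}
We index all nodes by $i=1,\dots,s$, and those of a single chain by
$h=0,\dots,\ell$. The chains are deterministic.

\begin{lem}\label{lem:gen}
Let $\vep_1=V^{-205}$. If the nodes $z_0,z_1,z_\ell$ of each chain may be
displaced by $V^{-200}$, the chains can be chosen so that:
\begin{enumerate}
\item all nodes are at distance at least $\vep_1$ from $\partial\Lambda$, and
for each step $z\to z'$ of a chain, $z-z'$ is at distance at least $\vep_1$
from all faces of $K$ but one;
\item $\dist(z-z',\partial K)\ge\vep_1$ for every other ordered pair of nodes;
\item for each $x$, at most $8d$ nodes satisfy $\dist(z-x,\partial K)<\vep_1$.
\end{enumerate}
\end{lem}
\begin{proof}
The steps of a given type and sign form a convex set of pairs. Move each first
step a fraction $V^{-201}$ of the way to a fixed step of the same kind at the
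centre of $\Lambda$, and move each source likewise. Join them by Lemma
\ref{lem:path}. All strict inequalities in the definition of a step now hold
with slack $cV^{-201}$.

For each step of type $l\in\{1,2\}$, tie together the $l$th coordinates of its
two ends. This partitions the coordinates of the nodes into classes. Add to each
class an independent uniform number in $[0,V^{-202}]$. Steps remain steps, and
(1) holds. Except with probability $O(s^2V^{-3})$, no two coordinates in
different classes differ by a number within $2\vep_1$ of
$\{0,\pm1,\pm1\pm v\}$. Fix such an outcome.

If $z-z'$ is within $\vep_1$ of $\partial K$, then $z$ and $z'$ have coordinates
in a common class, so they lie on a run of steps of one type. Along a run the
first coordinate moves monotonically, by at least $1-v$ per step. Since
$2(1-v)>1+v$, the nodes must be consecutive. A step $z'\to z$ is excluded by
the slack, which proves (2). Similarly, the nodes with $z-x$ near a given face
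lie on one run, and there are at most four of them. This proves (3).
\end{proof}

Let $\vep=V^{-C_1}$, with $C_1=C_1(d)$ large. We place two \textbf{targets}
near each node. In a chain, let $\mathbf n_h$ be the outer unit normal of $K$ at
$z_{h-1}-z_h$. The first and second targets are
\[
\begin{array}{lll}
z_0-5\vep\mathbf n_1,&z_0+10\vep\mathbf n_1&(h=0),\\
z_1+5\vep\mathbf n_1,&z_1-10\vep\mathbf n_1&(h=1),\\
z_h+10h\vep\mathbf n_h,&z_h-10h\vep\mathbf n_h&(h\ge2).
\end{array}
\]
Let $p_i$ and $q_i$ be any points within $\vep$ of the first and second targets
of node $i$. Say that $x$ sees $y$ if $k(x,y)=1$. By Lemma \ref{lem:gen}:
\begin{itemize}
\item for $h\ge1$, $q_h$ sees neither $p_{h-1}$ nor $q_{h-1}$;
\item for $h\ge2$, $p_h$ sees both, while $p_1$ sees $p_0$ but not $q_0$;
\item if $j$ is not the predecessor of $i$, then $k=k(z_i,z_j)$ on
$\{p_i,q_i\}\times\{p_j,q_j\}$.
\end{itemize}
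Thus the two points of a pair are told apart only by the preceding pair. Put
\[
F(S)=e^{w\tau}\det(1-wP(S)),\qquad\tau=\int_\Lambda D(x)^{-1}dx,
\]
and list the random points as $X_1,\dots,X_n$.

\begin{prop}\label{prop:move}
On $\mathcal M$, for any such $p_i,q_i$, there are $Y_i\in\{p_i,q_i\}$ with
\[
\log|F(Y_1,\dots,Y_s,X_{s+1},\dots,X_n)|\ge VU(w)-o(V).
\]
The error term is deterministic.
\end{prop}
\begin{proof}
For $t\in\C^s$ let
\[
m(t)=\frac1\rho\Bigl(\sum_{i\le s}\delta_{q_i}+\sum_{i>s}\delta_{X_i}\Bigr)
+\sum_{i\le s}t_i(\delta_{p_i}-\delta_{q_i}),\qquad
F(t)=e^{w\tau}\det(1-wP_{m(t)}).
\]
The $2^s$ configurations correspond to the corners of $[0,1/\rho]^s$. The
alternating sum of $F$ over the corners is the integral of
$\partial_1\cdots\partial_sF$ over this cube. We shall show that, uniformly in
$t^\circ\in[0,1/\rho]^s$,
\begin{equation}\label{eq:mixed}
\partial_1\cdots\partial_sF(t^\circ)=(1+o(1))\,\Gamma\Det\cT,
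\end{equation}
where $\Gamma$ does not depend on $t^\circ$ and $|\Gamma|\ge c^s$. Some corner
then has $|F|\ge\frac12(c/2\rho)^s|\Det\cT|$, and the proposition follows from
\eqref{eq:s} and Proposition \ref{prop:border}(2).

\emph{A polynomial family.} The measure $m=m(t^\circ)$ comes from a close map
$\pi$, whose exceptional set consists of the cubes of $X_1,\dots,X_s$. Adjoin
the points $p_i,q_i$ to $\Lambda$ as $2s$ atoms of mass one, fixed by $\pi$.
Put $\sigma_i(x)=k(x,p_i)-k(x,q_i)$, and consider on
$L^2(\Lambda)\oplus\C^{2s}$ the kernel
\[
\frac{wk(\pi x,\pi y)e^{\mu\cdot(\pi y-\pi x)}}
{D_m(\pi x)+\sum_it_i\sigma_i(\pi x)}\times
\begin{cases}1,&y\in\Lambda,\\t_i,&y=p_i,\\-t_i,&y=q_i.\end{cases}
\]
It has the same non-zero eigenvalues as $wP_{m(t^\circ+t)}$. Expand each value
of the kernel in $t$, discard the monomials divisible by some $t_i^2$, and call
the result $M(t)$. The left side of \eqref{eq:mixed} is the coefficient of
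$t_1\cdots t_s$ in the polynomial $e^{w\tau}\det(1-M(t))$.

By Lemma \ref{lem:gen}(3), each value of $M(t)$ has degree at most $8d+1$,
boundedly many terms and bounded coefficients. Each $\sigma_i\circ\pi$ is
supported on a set of measure $O(s\vep)$, since $\vep_0\le\vep$ when $\gamma$ is
small. For $|t_i|\le V^{200}$ we get $\tr M_{11}=w\tau+O(V^C\vep)$. Here and
below the exponent $C$ does not depend on $C_1$. Hence
\[
e^{w\tau}\det(1-M(t))=(1+o(1))\Det(1-M(t)).
\]

\emph{Its limiting form.} Describe a vector by its part $f\in L^2(\Lambda)$, its
value $\beta_i$ at $q_i$, and its value $\alpha_i+\beta_i$ at $p_i$. Put
\[
g_i=(Af)(z_i)+{\sum_j}'A(z_i,z_j)t_j\alpha_j,\qquad
\theta_h=\frac{we^{\mu\cdot(z_{h-1}-z_h)}}{D(z_h)},
\]
where the primed sum omits the predecessor of $i$. By \eqref{eq:close} and the
list of which points see which, $M(t)$ is within $O(V^C\vep^{1/2})$ in
$\|\cdot\|_2$ of the operator $M^\circ(t)$ that sends $(f,\alpha,\beta)$ to
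\begin{gather*}
f'=Af+\sum_jt_j\alpha_jA(\cdot,z_j),\qquad\beta_i'=g_i,\\
\alpha_0'=0,\qquad
\alpha_1'=t_0\theta_1(\alpha_0+\beta_0)-\frac{t_0g_1}{D(z_1)},\qquad
\alpha_h'=t_{h-1}\theta_h\alpha_{h-1}\quad(h\ge2).
\end{gather*}
The second line applies in each chain. The last term of $\alpha_1'$ comes from
the denominator, because $\sigma_0(p_1)=1$. Apart from these values, the
$\sigma_i$ vanish at all $2s$ atoms.

\emph{Evaluation on a torus.} In each chain take
\[
|t_0|=D(z_1),\qquad|t_{h-1}\theta_h|=1\quad(2\le h\le\ell),\qquad
|t_\ell|=V^{200}.
\]
The block of $1-M^\circ$ belonging to the variables $\alpha_h$, $h\ne1$, and
$\beta$ is unit triangular, and its inverse has norm at most $V^C$. We take the
Schur complement. This amounts to substituting $\alpha_0=0$, $\beta_i=g_i$ and
$\alpha_h=t_{h-1}\theta_h\alpha_{h-1}$, and it leaves the block $T$ unchanged.

Let $\alpha^j$ be the remaining variable $\alpha_1$ of chain $j$. In that chain
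put
\[
\Theta_j=t_\ell\prod_{h=2}^\ell t_{h-1}\theta_h,\qquad\Omega_j=t_0/D(z_1),
\]
so that $|\Theta_j|=V^{200}$ and $|\Omega_j|=1$. Let $\mathsf b_j$ and
$\mathsf c_j$ be the displaced source and sink. The rows of the Schur complement
are
\[
Tf-\sum_j\bigl(\Theta_j\mathsf b_j+O(s)\bigr)\alpha^j,\qquad
\alpha^j-\Omega_j\Bigl(\mathsf c_jf+
\sum_{j'}\bigl(H_{jj'}\Theta_{j'}+O(s)\bigr)\alpha^{j'}\Bigr),
\]
where $H_{jj'}=O(1)$. The displacement changes each source and sink by
$O(V^{-100})$ in $L^2$. Dividing column $j$ by $-\Theta_j$ and row $j$ by
$-\Omega_j$, we obtain an operator within $O(V^{-99})$ in $\|\cdot\|_2$ of
\[
\cT_H=\begin{pmatrix}T&\sB\\ \sC&-H\end{pmatrix}.
\]
By Proposition \ref{prop:border}(1), $HE_0$ has trace norm $O(V^{-8})$. So
$\Det\cT_H=\det(1-HE_0)\Det\cT=(1+o(1))\Det\cT$, and Woodbury's formula gives
$\|\cT_H^{-1}\|\le V^{24}$. Lemma \ref{lem:det}(1) now shows that
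$\|(1-M^\circ)^{-1}\|\le V^C$ and
\[
\Det(1-M^\circ(t))=(1+o(1))\Det\cT\prod_j\Theta_j\Omega_j.
\]
If $C_1$ is large, the same lemma lets us replace $M^\circ$ by $M$. Finally,
$\prod_j\Theta_j\Omega_j=\Gamma t_1\cdots t_s$, where $\Gamma$ is the product
over all chains of $\theta_2\cdots\theta_\ell/D(z_1)$. Cauchy's formula on the
torus gives \eqref{eq:mixed}.
\end{proof}

\subsection{Resampling}
Let $Q=\lceil V^2\vep^{-d}\rceil$. For each $i\le s$ draw a list $\mathcal Y_i$
of $Q$ new independent uniform points.

\begin{lem}\label{lem:stable}
Fix $B>0$ and put $\vartheta=e^{-BV}$. With probability tending to one,
\[
\max_{Y_i\in\mathcal Y_i}|F(Y_1,\dots,Y_s,X_{s+1},\dots,X_n)|^2
\le(8Q)^s\bigl(|F(\Xn)|^2+\vartheta\bigr).
\]
\end{lem}
\begin{proof}
Let $G_j$ be $\vartheta$ plus the average of
$|F(Y_1,\dots,Y_j,X_{j+1},\dots,X_n)|^2$ over $Y_i\in\mathcal Y_i$. The maximum
is at most $Q^sG_s$, so it suffices to show that $G_{j+1}\le8G_j$ for all $j<s$.

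Put $J=\lfloor\sqrt n\rfloor$. Let $\mathcal G$ be the event that every set
$x+K$, $x\in\Lambda$, contains between $c\rho$ and $C\rho$ of the points $X_i$
with $i>s+J$. Since $s+J=o(\rho)$, the event $\mathcal M$ implies $\mathcal G$.
Let $G_j'$ be $G_j$ with $X_{j+1}$ replaced by a new uniform point. We claim
\begin{equation}\label{eq:one}
\mathbb P\{G_j'>8G_j,\ \mathcal G\}\le CV^2J^{-1/2}.
\end{equation}
As $G_{j+1}$ is an average of $Q$ such variables and $sQV^2J^{-1/2}\to0$, the
lemma follows by a union bound.

To prove \eqref{eq:one}, give each of $X_{j+1},\dots,X_{j+J}$ an independent
uniform partner. Condition on everything except which member of each pair is
used, and assume $\mathcal G$. Then $G_j$ is a function of a uniform point of
$\{0,1\}^J$. By the symmetry of $F$, it suffices to bound the probability that
flipping a uniformly chosen coordinate multiplies $G_j$ by more than $8$.

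Extend each $F$ in the average to complex $t$ with $|t_i|\le2$, by giving the
two members of pair $i$ the weights $1-t_i$ and $t_i$. All weighted degrees have
modulus at least $c\rho/2$. The transition matrix therefore has trace and
squared Hilbert--Schmidt norm $O(V)$. So $F$ is analytic and $|F|\le e^{CV}$.
By Cauchy's estimate, its homogeneous part of degree $h$ is at most
$2^{-h}e^{CV}$ on $\{0,1\}^J$. Truncating, we get a real polynomial
$\widetilde G$ of degree $O(V)$ with $|\widetilde G-G_j|\le\vartheta/4$ on
$\{0,1\}^J$.

A flip that multiplies $G_j$ by more than $8$ more than doubles $\widetilde G$.
It therefore changes the value of $[\widetilde G\ge2^h]$ for one of the $O(V)$
integers $h$ with $\vartheta/2\le2^h\le e^{CV}$. For each $h$ this has
probability $O(VJ^{-1/2})$, by Lemma \ref{lem:GL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Except with probability $2se^{-cV}$, each list $\mathcal Y_i$ has points within
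$\vep$ of both targets of node $i$. Combine Proposition \ref{prop:move} with
Lemma \ref{lem:stable}, taking $B>2|U(w)|$. By \eqref{eq:s}, with probability
tending to one, $\log|F(\Xn)|\ge VU(w)-o(V)$. On $\mathcal M$ we have
$\tr P(\Xn)=\tau+O(V\vep_0)$, so $\log|F(\Xn)|=Vu(\Xn;w)+o(V)$. Together with
\eqref{eq:upper}, this shows that $u(\Xn;w)\to U(w)$ in probability for almost
every $w$. The bound \eqref{eq:L2} gives uniform integrability, so for every
disc
\begin{equation}\label{eq:L1}
\Ex\int_{\mathbb D}|u(\Xn;w)-U(w)|\,d^2w\to0.
\end{equation}
It remains to note that
$\Delta u(\Xn;\cdot)=2\pi r^d\sum_{\lambda_i\ne0}\delta_{1/\lambda_i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On $\mathcal M$, \eqref{eq:close} gives $\|P(\Xn)-P(\Dn)\|_2^2\le CV\vep_0$.
Since $V/n=2^d/a(n)$, the first claim follows. If $v=0$, the same estimate holds
for the symmetric kernels $k(\pi x,\pi y)/\sqrt{D_m(\pi x)D_m(\pi y)}$. The
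corresponding matrices are similar to the transition matrices, so the
Wielandt--Hoffman inequality gives (1).

Let $v>0$. Choose a disc $\mathbb D=\{|w|<t\}$ that meets the open set of
Proposition \ref{prop:grid}, and put
\[
f(\lambda)=\int_{\mathbb D}\bigl(\log|1-w\lambda|+\re(w\lambda)\bigr)d^2w
=2\pi\int_0^t\log^+(y|\lambda|)\,y\,dy.
\]
This function is Lipschitz and vanishes for $|\lambda|\le1/t$. By
\eqref{eq:L1}, $V^{-1}\sum f(\lambda_i(\Xn))\to\int_{\mathbb D}U$ in
probability. By Proposition \ref{prop:grid}, \eqref{eq:L2} and Fatou's lemma,
\[
\limsup V^{-1}\sum_if(\lambda_i(\Dn))\le\int_{\mathbb D}U^{\rm gr}
<\int_{\mathbb D}U.
\]
In any pairing of the two spectra, only $O(V)$ pairs have a member of modulus
above $1/t$, by Proposition \ref{prop:all}. So with probability tending to one,
every permutation $\sigma$ satisfies
\[
cV\le\sum_i\bigl|f(\lambda_i(\Xn))-f(\lambda_{\sigma(i)}(\Dn))\bigr|
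\le C\Bigl(V\sum_i|\lambda_i(\Xn)-\lambda_{\sigma(i)}(\Dn)|^2\Bigr)^{1/2}.
\]
This is (2).
\end{proof}

\section{Discussion and open problems}
Some upper bound on $r$ beyond $r\to0$ is needed for the separation of
$u(\Xn;\cdot)$ from $u(\Dn;\cdot)$. Suppose that $r^d\log n\to\infty$, so that
$V=o(\log n)$. By \eqref{eq:close} and the Lipschitz bound for $\dett$
\citep[Theorem 9.2]{Simon}, on $\mathcal M$ the two regularised determinants
differ by at most $n^{-c}e^{CV}$ on $\mathbb D$. By \eqref{eq:L2}, that of the
grid exceeds $e^{-BV}$ in modulus outside a set of area $O(B^{-2})$. Hence
$u(\Xn;\cdot)-u(\Dn;\cdot)\to0$ in $L^1(\mathbb D)$, and in this range the
random graph does follow the grid.

We expect that the lower bound on $r$ in \eqref{eq:r} is only a limitation of
the proof, which needs the degree to exceed a power of $V$.

\begin{conj}
Theorems \ref{thm:main}(2) and \ref{thm:law} hold whenever $r\log n\to0$ and
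$a(n)/\log n\to\infty$.
\end{conj}

Our lower bound is for directed graphs with cubic neighbourhoods, and it says
nothing about the best rate for the undirected Euclidean graph. The product
structure of the cube was essential in Proposition \ref{prop:grid}. We do not
know whether the grid and the random graph also separate when $K$ is an
off-centre Euclidean ball.

\appendix
\section{Auxiliary lemmata}
\begin{lem}\label{lem:det}
\begin{enumerate}
\item Let $M,M'$ act on $L^2(\Lambda)\oplus\C^N$. Suppose that $N$, $\|M\|_2$
and $\|(1-M)^{-1}\|$ are at most $B\ge2$, and $\|M'\|_2\le B^{-3}$. Then
$\|(1-M-M')^{-1}\|\le2B$ and $\Det(1-M-M')=(1+O(1/B))\Det(1-M)$.
\item Let $\cT$ be obtained by bordering $1-A$ with $N\le V$ rows and columns
and a zero corner. Suppose that $A$ is Hilbert--Schmidt, that $\|A\|$ and the
norms of the added rows and columns are $O(1)$, and that $\cT$ is invertible.
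For $1/V\le\delta\le1/2$, the operator $\cT$ has at most $2N$ more singular
values below $\delta$ than $1-A$ has, and
\[
\log|\Det\cT|+\sum_i\log^+(\delta/s_i(\cT))=\Phi_\delta(A)+O(N\log V).
\]
\end{enumerate}
\end{lem}
\begin{proof}
For (1), use the Neumann series and, with $M_t=M+tM'$, the identity
\[
\frac d{dt}\log\Det(1-M_t)=-\tr\bigl((1-M_t)^{-1}M_tM'\bigr)-\tr M'_{22}.
\]
For (2), note that $\cT-((1-A)\oplus1)$ has rank at most $2N$. This gives the
count. By continuity it suffices to prove the formula in finite dimension. There
the counting functions of the two sets of singular values differ by at most
$2N$, and all singular values are $O(V)$. So the two sums
$\sum\log\max(s_i,\delta)$ differ by $O(N\log V)$. Add $\re\tr A$ to both.
\end{proof}

\begin{lem}\label{lem:path}
Let $0<v<1/3$ and let $L$ be large. Any interior points $x,y$ of $\Lambda$ are
joined by a path of between $1$ and $C(1+|x-y|)$ steps. The increments can be
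taken from a fixed compact set of allowed increments, with all nodes at distance
at least $\min(1,\dist(\{x,y\},\partial\Lambda))$ from $\partial\Lambda$.
\end{lem}
\begin{proof}
From $x$ take $20$ steps, of type 1 if $x_1\le L/2$ and of type 2 otherwise,
moving every coordinate by at least $1/2$ away from the side nearer to $x$. This
reaches distance $10$ from $\partial\Lambda$. Do the same backwards from $y$,
with the types exchanged.

Four steps of types $1,2,1,2$ give the displacement $-te_1$, for any
$0<t<4v$. So one step of type 1, followed by $\lceil1/v\rceil$ equal blocks of
this kind, gives any displacement in $[-1/2,1/2]^d$. No coordinate moves by more
than $3$ on the way. Repeat this along the segment between the two points
reached above.
\end{proof}

The last lemma is the theorem of \citet{OAI}. We give a proof to keep the paper
self-contained, and claim no originality for it.

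\begin{lem}[Sensitivity of polynomial threshold functions]\label{lem:GL}
Let $p$ be a real polynomial of degree at most $\ell$, and let $x$ be uniform in
$\{-1,1\}^J$. Flipping a uniformly chosen coordinate changes $[p(x)\ge0]$ with
probability at most $8\ell/\sqrt J$.
\end{lem}
\begin{proof}
After adding a small constant, $p$ has no zero on the cube. Let $\mathcal V_a$
be $|p|^{1/2}$ times the space of polynomials of degree at most $a$. Let $E_a$
be the orthogonal projection onto $\mathcal V_a\ominus\mathcal V_{a-1}$, which
has rank $\binom Ja$. Put $M=\sum_a(a-J/2)E_a$, so that $\|M\|_2^2=2^JJ/4$.

Multiplication by $x_i$ is self-adjoint and maps $\mathcal V_a$ into
$\mathcal V_{a+1}$, so $E_ax_iE_b=0$ for $|a-b|>1$. Hence
$\|Mx_i-x_iM\|_2^2\le2^J$. Also $\|Mx_i-x_iM\|\le1$, by Bernstein's inequality
for $e^{itM}x_ie^{-itM}$, a trigonometric polynomial of degree one. In terms of
entries and Hamming distance,
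\[
\sum_{x,y}\dist(x,y)M_{xy}^2\le\sum_{x,y}M_{xy}^2,\qquad
|M_{xy}|\le\tfrac12\quad(x\ne y).
\]
In particular, the sum of $M_{xy}^2$ over pairs at distance at least two is at
most its sum over the diagonal.

Let $h(x)=x_1\cdots x_J\operatorname{sgn}p(x)$. Parity is orthogonal to
polynomials of degree below $J$, so $E_ahE_b=0$ if $a+b+\ell<J$. Draw $(a,b)$
with probability $2^{-J}\|E_ahE_b\|_2^2$. Then $\xi=a-J/2$ and $\xi'=J/2-b$ have
the same centred binomial law, and $\xi'-\xi\le\ell$. With $g(t)=t|t|$,
\[
\Ex(\xi-\xi')^2\le2\Ex|g(\xi)-g(\xi')|=4\Ex\bigl(g(\xi')-g(\xi)\bigr)_+
\le4\ell\,\Ex(|\xi|+|\xi'|)\le4\ell\sqrt J.
\]
Therefore
\[
\Sigma:=\sum_{h(x)=h(y)}M_{xy}^2=\tfrac14\|hM+Mh\|_2^2\le2^J\ell\sqrt J.
\]
This sum includes the diagonal. So the ordered adjacent pairs with
$h(x)\ne h(y)$ contribute at least $2^JJ/4-2\Sigma$ to $\|M\|_2^2$. Each
contributes at most $1/4$, so there are at least $2^J(J-8\ell\sqrt J)$ of them.
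They are exactly the adjacent pairs on which $p$ keeps its sign.
\end{proof}

\end{document}
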